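# A short proof of two-step synchronization in max-plus models of legged locomotion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-plus linear systems can schedule a walking robot by letting groups of legs swing in a fixed cyclic order. Lopes, Kersbergen, De Schutter, van den Boom and Babuška proved that the system matrix of such a gait has a unique eigenvalue, a unique eigenvector up to scaling, and coupling time at most two. They assume that the swing and stance times are positive, and that their sum does not exceed the minimum duration of one round of all the groups. Their proof computes the matrix, its critical graph and its powers. Under the same assumptions, we derive all three conclusions from one inequality: from the second step on, a leg has already completed its stance when its turn comes. The proof is self-contained and uses no spectral theory. We also show that when only the second assumption fails, the eigenvalue remains unique and the coupling time remains at most two, but the eigenvector is not unique if the robot has at least two legs.

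**Index Terms:** Max-plus algebra, legged locomotion, discrete-event systems, eigenvector, coupling time.

## I. Introduction

A gait controller must bring the legs of a robot back to a prescribed rhythm after a disturbance or a change of gait. One approach couples continuous oscillators so that the rhythm becomes an attracting limit cycle [4]. Another records only the instants at which the feet leave and reach the ground. These instants obey equations that are linear in the max-plus algebra [1], [5], and a steady rhythm is an eigenvector of the system matrix.

Lopes et al. [5] analyzed this model for gaits in which $m$ groups of legs swing in turn. Their main theorem gives the eigenvalue and eigenvector in closed form and asserts that both are unique, the latter up to scaling. It assumes positive swing and stance times (A1 below) and an upper bound on their sum (A2). Their proof has four stages:

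1. Renumber the legs and compute the system matrix block by block.
2. Verify the eigenvector and prove irreducibility.
3. Classify the circuits of the precedence graph to find the critical graph.
4. Apply the max-plus spectral theorem [1].

A further computation of the matrix powers gives the coupling time. We are not aware of another proof of these results.

In the general theory, eventual periodicity of the powers of an irreducible matrix goes back to Cohen et al. [3], and bounds on the transient are surveyed in [8]. Matrices for which every nontrivial orbit reaches an eigenvector are called robust or strongly stable [2]. A matrix product of rank one forgets the initial state up to a time shift. This memory loss property is a standard tool in the work of Mairesse [6] and Merlet [7].

This paper gives a direct proof of memory loss for the gait model and reads the eigenstructure from it. The model, the eigenvalue and eigenvector formulas, and the uniqueness and two-step statements under A1 and A2 are due to [5]. The rank-one form can also be extracted from the matrix powers computed in [5, Sec. IV-E]. Our contribution is the argument. We list the swings of the groups in one sequence and follow a single number, the last touchdown of each swing. This replaces all four stages above and the computation of the powers. No result from the cited works is used in the proofs.

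Sections II and III fix the model and the notation, and Section IV-A defines the system matrix. The proof of the main theorem occupies Sections IV-B and IV-C, and the coupling time follows in Section IV-D. Section IV-E, which the main proof does not need, treats the case where A1 holds and A2 fails.

## II. Modeling legged locomotion

Consider a robot with $n$ legs. In step $k$, leg $i$ lifts off at time $l_i(k)$ and touches down at time $t_i(k)$. The model of [5] imposes three waiting times:

- A leg stays in the air for at least the swing time $\tau_f$.
- A leg stays on the ground for at least the stance time $\tau_g$.
- A leg lifts off no earlier than the double stance time $\tau_\Delta$ after all legs of the preceding group have landed.

Each event occurs as early as these rules allow, and never before its own previous occurrence. We write

$$\tau_\delta=\tau_f+\tau_\Delta,\qquad \tau_\gamma=\tau_f+\tau_g .$$

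Thus $\tau_\delta$ is the least time between the landings of two consecutive groups, and $\tau_\gamma$ is the least time between two landings of the same leg. Walking corresponds to $\tau_\Delta\ge 0$, but our arguments allow any real $\tau_\Delta$.

## III. Max-plus algebra

Let $\varepsilon=-\infty$ and $\mathbb R_{\max}=\mathbb R\cup\{\varepsilon\}$, with $a\oplus b=\max(a,b)$ and $a\otimes b=a+b$. Matrix sums, products and powers are formed with these operations. The matrix $\mathcal E$ has all entries equal to $\varepsilon$. The identity $E$ has $0$ on the diagonal and $\varepsilon$ elsewhere. Inequalities between matrices are entrywise.

A vector is *nontrivial* if it has a finite entry. A *multiple* of a vector $v$ is a vector $\alpha\otimes v$ with $\alpha\in\mathbb R$, that is, $v$ with $\alpha$ added to every entry. If $A\otimes x=\mu\otimes x$ with $x$ nontrivial and $\mu\in\mathbb R_{\max}$, then $\mu$ is an *eigenvalue* of $A$ and $x$ is an *eigenvector*.

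We say that $A$ has *cyclicity one and coupling time at most* $k_0$ if, for some real $\lambda$,

$$A^{\otimes(p+1)}=\lambda\otimes A^{\otimes p}\qquad\text{for all }p\ge k_0 .$$

## IV. Legged locomotion via max-plus modeling

### A. Gaits and their system matrices

A *gait* $\ell_1\prec\cdots\prec\ell_m$ is an ordered partition of $\{1,\dots,n\}$ into nonempty groups. Define $n\times n$ matrices $P$ and $Q$ by

$$[P]_{iq}=\tau_\Delta\quad(i\in\ell_j,\ q\in\ell_{j-1},\ 2\le j\le m),\qquad [Q]_{iq}=\tau_\Delta\quad(i\in\ell_1,\ q\in\ell_m),$$

with all other entries equal to $\varepsilon$. The state $x(k)=[t_1(k)\cdots t_n(k)\ \ l_1(k)\cdots l_n(k)]^T$ obeys

$$x(k)=A_0\otimes x(k)\oplus A_1\otimes x(k-1),\tag{1}$$

where

$$A_0=\begin{bmatrix}\mathcal E&\tau_f\otimes E\\ P&\mathcal E\end{bmatrix},\qquad A_1=\begin{bmatrix}E&\mathcal E\\ \tau_g\otimes E\oplus Q&E\end{bmatrix}.$$

List the events of one step as follows: lift offs of $\ell_1$, touchdowns of $\ell_1$, lift offs of $\ell_2$, and so on. In this order $A_0$ is strictly lower triangular. Hence $A_0^*=\bigoplus_{p\ge0}A_0^{\otimes p}$ is a finite sum, and forward substitution shows that (1) has the unique solution

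$$x(k)=A\otimes x(k-1),\qquad A=A_0^*\otimes A_1 .$$

This $A$ is the *system matrix* of the gait. Since $A_0^*\ge E$ and $A_1\ge E$, we have $A\ge E$.

Following [5], define $\lambda\in\mathbb R$ and $v\in\mathbb R^{2n}$ by

$$\lambda=\max(m\tau_\delta,\tau_\gamma),\qquad [v]_i=\tau_f+(j-1)\tau_\delta,\quad [v]_{n+i}=(j-1)\tau_\delta\quad(i\in\ell_j).\tag{2}$$

### B. Structure of the trajectories

Fix any $x(0)\in\mathbb R_{\max}^{2n}$ and let $x(k)=A^{\otimes k}\otimes x(0)$. Entries equal to $\varepsilon$ need no special treatment, because we only take maxima and add real constants.

Number the swings of the groups consecutively, and record the last touchdown of each:

$$T_s=\max_{q\in\ell_j}t_q(k),\qquad s=(k-1)m+j .$$

In particular, $T_0=\max_{q\in\ell_m}t_q(0)$. From now on, $i$ denotes a leg in $\ell_j$ and $s=(k-1)m+j$. For $k\ge1$, the rows of (1) read

$$l_i(k)=\max\{T_{s-1}+\tau_\Delta,\ t_i(k-1)+\tau_g,\ l_i(k-1)\},\tag{3}$$

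$$t_i(k)=\max\{l_i(k)+\tau_f,\ t_i(k-1)\}.\tag{4}$$

The first term of (3) comes from $P$ if $j\ge2$ and from $Q$ if $j=1$.

**Assumption A1.** $\tau_f>0$ and $\tau_g>0$.

**Lemma 1.** *Under A1,*

$$t_i(k)=l_i(k)+\tau_f\qquad(k\ge1),\tag{5}$$

$$T_{s-1}+\tau_\delta\le t_i(k)\le T_s\qquad(k\ge1),\tag{6}$$

$$t_i(k)=\max\{T_{s-1}+\tau_\delta,\ t_i(k-1)+\tau_\gamma\}\qquad(k\ge2).\tag{7}$$

*Proof.* By (3), $l_i(k)+\tau_f\ge t_i(k-1)$, so (4) reduces to (5). Adding $\tau_f$ to (3) now gives

$$t_i(k)=\max\{T_{s-1}+\tau_\delta,\ t_i(k-1)+\tau_\gamma,\ l_i(k-1)+\tau_f\}.$$

This and the definition of $T_s$ give (6). For $k\ge2$, the last term equals $t_i(k-1)$ by (5), so it can be dropped. ∎

### C. Max-plus eigenstructure of the system matrix

**Assumption A2.** $\tau_\gamma\le m\tau_\delta$, so that $\lambda=m\tau_\delta$.

Between two swings of a leg, each of the other $m-1$ groups swings once. Under A2 this takes long enough for the leg to finish its stance, so only the first term of (7) matters.

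**Lemma 2.** *Under A1 and A2, every trajectory satisfies*

$$x(k)=\alpha\otimes\lambda^{\otimes(k-2)}\otimes v\quad\text{for all }k\ge2,\qquad\text{where }\alpha=T_m+\tau_\Delta .\tag{8}$$

*If $x(0)$ is nontrivial, then $\alpha$ is finite.*

*Proof.* Let $k\ge2$, that is, $s>m$. By (6), the sequence $T_0,T_1,\dots$ gains at least $\tau_\delta$ at each swing, and $T_{s-m}\ge t_i(k-1)$. With A2 this gives

$$T_{s-1}+\tau_\delta\ \ge\ T_{s-m}+m\tau_\delta\ \ge\ t_i(k-1)+\tau_\gamma .\tag{9}$$

By (7), every leg of $\ell_j$ therefore lands at the same time, $t_i(k)=T_s=T_{s-1}+\tau_\delta$. As this holds for all $s>m$,

$$t_i(k)=T_m+(s-m)\tau_\delta=\alpha+(k-2)\lambda+[v]_i .$$

Subtracting $\tau_f$ gives the lift off entries of (8), by (5). Finally, $\alpha\otimes v=x(2)\ge x(0)$ because $A\ge E$. So $\alpha$ is finite when $x(0)$ is nontrivial. ∎

**Theorem 3** (main theorem of [5]). *For any gait satisfying A1 and A2, the number $\lambda$ in (2) is the only eigenvalue of $A$, and the eigenvectors of $A$ are exactly the multiples of $v$.*

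*Proof.* Apply Lemma 2 to any nontrivial $x(0)$. The equation $x(3)=A\otimes x(2)$ becomes $\alpha\otimes\lambda\otimes v=\alpha\otimes A\otimes v$ with $\alpha$ finite. Hence $A\otimes v=\lambda\otimes v$, and all multiples of $v$ are eigenvectors for $\lambda$.

Conversely, let $A\otimes x=\mu\otimes x$ with $x$ nontrivial. Lemma 2 with $x(0)=x$ gives $\mu^{\otimes2}\otimes x=\alpha\otimes v$ with $\alpha$ finite. So $\mu$ is finite and $x$ is a multiple of $v$, which forces $\mu=\lambda$. ∎

The theorem in [5] also covers a normalized matrix $\bar A$. That is the system matrix of the gait obtained by renumbering the legs, so Theorem 3 applies to it, with $v$ renumbered in the same way.

**Example.** Take the trot $\{1,4\}\prec\{2,3\}$ with $\tau_f=\tau_\Delta=1$ and $\tau_g=2$. Then $\lambda=4$ and $v=[1\ 3\ 3\ 1\ \ 0\ 2\ 2\ 0]^T$. If leg 1 lands late, so that $x(0)=[5\ 0\ 0\ 0\ \ 0\ 0\ 0\ 0]^T$, then

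$$x(1)=[8\ \ 10\ \ 10\ \ 3\ \ \ 7\ \ 9\ \ 9\ \ 2]^T,\qquad x(2)=[12\ \ 14\ \ 14\ \ 12\ \ \ 11\ \ 13\ \ 13\ \ 11]^T .$$

Legs 1 and 4 are still out of phase in step 1. In step 2 the state is $11\otimes v$, in agreement with $\alpha=T_2+\tau_\Delta=11$.

### D. Coupling time

**Corollary 4.** *Under A1 and A2, the matrix $A$ has cyclicity one and coupling time at most two. If $n\ge2$, the bound two cannot be lowered.*

*Proof.* Taking the columns of $E$ as initial states in (8) gives $A^{\otimes(p+1)}=\lambda\otimes A^{\otimes p}$ for all $p\ge2$. It also shows that all entries of $A^{\otimes2}$ are finite.

If $n\ge2$, choose $i\in\ell_1$ and $q\ne i$. By (3), $l_i(1)$ does not depend on $l_q(0)$, so $[A]_{n+i,n+q}=\varepsilon$. Hence $A^{\otimes2}$ is not a multiple of $A$. ∎

### E. Gaits with a long stance

Suppose now that A2 fails. Part (ii) below is proved in [5, Sec. IV-C], and we include it to recover everything shown there about the eigenstructure under A1 alone. Part (iii) corresponds to a remark on the critical graph that is left unproved in [5, Sec. IV-D]. Part (i) removes A2 from the coupling time bound.

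**Proposition 5.** *Assume A1 and $\tau_\gamma>m\tau_\delta$, so that $\lambda=\tau_\gamma$. Then:*

*(i) $A$ has cyclicity one and coupling time at most two.*

*(ii) $\lambda$ is the only eigenvalue of $A$, and $v$ is an eigenvector.*

*(iii) If $n\ge2$, then $A$ has an eigenvector that is not a multiple of $v$.*

*Proof.* Maximizing (7) over $i\in\ell_j$ gives

$$T_s=\max\{T_{s-1}+\tau_\delta,\ T_{s-m}+\tau_\gamma\}\qquad(s>m).$$

For $s\ge2m$, we may apply this identity at $s,s-1,\dots,s-m+1$ to obtain

$$T_s=\max\Big\{T_{s-m}+m\tau_\delta,\ \max_{0\le r<m}\big(T_{s-m-r}+r\tau_\delta\big)+\tau_\gamma\Big\}=T_{s-m}+\tau_\gamma .$$

The last equality holds because the inner maximum is attained at $r=0$, by (6).

If $k\ge3$, then $s-1\ge2m$. Using (6) in step $k-1$, we get

$$T_{s-1}+\tau_\delta=T_{s-m-1}+\tau_\delta+\tau_\gamma\le t_i(k-1)+\tau_\gamma .$$

Now (7) and (5) give $x(k)=\lambda\otimes x(k-1)$ for all $k\ge3$ and every $x(0)$. This proves (i).

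If $A\otimes x=\mu\otimes x$ with $x$ nontrivial, then $\mu\ge0$ because $A\ge E$. Applying $A^{\otimes3}=\lambda\otimes A^{\otimes2}$ to $x$ gives $3\mu=\lambda+2\mu$, so $\mu=\lambda$.

It remains to exhibit eigenvectors. Fix $q\in\ell_m$ and $0\le\theta\le\tau_\gamma-m\tau_\delta$. Let $v^\theta$ be $v$ with $\theta$ added to entries $q$ and $n+q$. We check that $x(0)=v^\theta$ and $x(1)=\lambda\otimes v^\theta$ satisfy (3) and (4).

Equation (4) holds because $t_i(1)=l_i(1)+\tau_f$ and $t_i(1)>t_i(0)$. In (3), the second term equals $l_i(1)$ and the third is smaller. The first term is $m\tau_\delta+\theta$ if $j=1$, and $\tau_\gamma+(j-1)\tau_\delta$ if $j\ge2$. In both cases it is at most $\tau_\gamma+(j-1)\tau_\delta\le l_i(1)$, so (3) holds.

Since (1) has a unique solution, $A\otimes v^\theta=\lambda\otimes v^\theta$. Taking $\theta=0$ completes (ii), and taking $\theta>0$ proves (iii). ∎

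## V. Conclusions

Under A1 and A2, inequality (9) shows that from the second step on, each group waits only for the group before it. The entire future of the gait then depends on one number, the last touchdown of the first step. The eigenvalue, the eigenvector, their uniqueness and the coupling time all follow from this fact.

The same recursion clarifies the role of A2. Given A1, a periodic regime is reached after two steps whether or not A2 holds. For a robot with at least two legs, A2 is necessary and sufficient for that regime to be unique up to a shift in time.

## References

[1] F. Baccelli, G. Cohen, G. J. Olsder, and J.-P. Quadrat, *Synchronization and Linearity*. Wiley, 1992.

[2] P. Butkovič, H. Schneider, and S. Sergeev, "Recognising weakly stable systems," preprint, 2011.

[3] G. Cohen, D. Dubois, J.-P. Quadrat, and M. Viot, "A linear-system-theoretic view of discrete-event processes and its use for performance evaluation in manufacturing," *IEEE Transactions on Automatic Control*, vol. 30, 1985.

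[4] A. J. Ijspeert, "Central pattern generators for locomotion control in animals and robots: a review," *Neural Networks*, vol. 21, 2008.

[5] G. A. D. Lopes, B. Kersbergen, B. De Schutter, T. J. J. van den Boom, and R. Babuška, "Synchronization of a class of cyclic discrete-event systems describing legged locomotion," arXiv:1212.5525, 2012. Journal version: *Discrete Event Dynamic Systems*, doi:10.1007/s10626-014-0206-6. Section numbers and comparisons in this paper refer to the arXiv version.

[6] J. Mairesse, "Products of irreducible random matrices in the (max,+) algebra," *Advances in Applied Probability*, vol. 29, 1997; arXiv:0707.3672.

[7] G. Merlet, "Memory loss property for products of random matrices in the (max,+) algebra," arXiv:math/0405452, 2004.

[8] T. Nowak and B. Charron-Bost, "An overview of transience bounds in max-plus algebra," arXiv:1405.3458, 2014.
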